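\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\xs}{x^{\star}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\err}{err}

\begin{document}
\title{Time-Data Tradeoffs for Arbitrary Regularizers: Degrees of Freedom and the Optimality of the Proximal-Gradient Homotopy Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
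\maketitle

\begin{abstract}
In this paper, we study the proximal-gradient homotopy method with an arbitrary regularizer, convex or not, when one sub-Gaussian sensing matrix is reused in all iterations. With $m$ measurements, the error contracts by a factor $O(\sqrt{d/m})$ per iteration, where $d$ is Stein's degrees of freedom of the proximal map at the signal plus a normalized squared bias. For convex regularizers, $d$ can be taken to be of the order of the phase transition $m_0$. We also prove three converse results, the first two for Gaussian matrices. For every regularizer, a step cannot make progress when $m$ is much smaller than $d$. For every convex regularizer, the method is unstable if the continuation parameter shrinks by a ratio below $\frac1{16}\sqrt{m_0/m}$. Finally, the rate $\sqrt{m_0/m}$ is worst-case optimal, up to a constant, among all algorithms that access the regularizer through its proximal map, even with adaptive measurements and unlimited computation.
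\end{abstract}

\section{Introduction}
Many tasks in signal processing and statistics ask for a structured vector $\xs\in\RR^n$ to be reconstructed from $m\le n$ linear measurements
\begin{equation}\label{model}
y=A\xs+\omega ,
\end{equation}
with a known matrix $A\in\RR^{m\times n}$ and an unknown noise vector $\omega$. The structure is usually encoded by a regularizer $\cR$, which is imposed as a constraint or added as a penalty $\lambda\cR(x)$ to the loss $\|Ax-y\|^2/(2m)$. The \emph{proximal-gradient homotopy method} treats the penalized problem by changing $\lambda$ after every step:
\begin{equation}\label{update}
x_{t+1}=\prox_{\lambda_t\cR}\Big(x_t-\frac1m A^T(Ax_t-y)\Big).
\end{equation}

The tradeoff between data and structure is understood for all convex regularizers. Under Gaussian measurements, the constrained program starts to succeed when $m$ passes the statistical dimension $m_0$ of the descent cone of $\cR$ at $\xs$ \cite{CRPW,ALMT}.

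The tradeoff between time and data is less well understood. Oymak, Recht, and Soltanolkotabi \cite{ORS} proved the rate $O(\sqrt{m_0/m})$ for projected gradient descent, which needs the value $\cR(\xs)$. Oymak and Soltanolkotabi \cite{OS} analyzed \eqref{update} under the assumption that a fresh pair $(A,y)$ is drawn in each iteration. Lv, Cui, and Liu \cite{LCL} removed this resampling for sparse, group sparse, and low-rank signals, by showing that a suitable $\lambda_t$ keeps the support or the rank of the iterates small. They left general convex regularizers open. The difficulty is that a general regularizer has no notion of support or rank. Moreover, the sharpness established in \cite{LCL} concerns the number of measurements, and does not exclude a faster schedule or a faster algorithm.

This paper solves the open problem without assuming convexity, and proves that the resulting tradeoff is optimal. The quantity that replaces support and rank is the \emph{degrees of freedom} of the proximal map. Section \ref{sec:general} shows that it governs the sample complexity of \eqref{update} for every regularizer. Section \ref{sec:convex} shows that for every convex regularizer, the fastest admissible geometric schedule has ratio of order $\sqrt{m_0/m}$. Section \ref{sec:all} shows that, in the worst case,
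\[
\Theta\Big(\Big\lceil\frac{\log(1/\varepsilon)}{\log(m/m_0)}\Big\rceil\Big)
\]
proximal evaluations are necessary and sufficient for any algorithm to reach accuracy $\varepsilon$.

\section{Preliminaries}
We write $\|\cdot\|$ for the $\ell_2$-norm and $g$ for a standard Gaussian vector in $\RR^n$. The letters $c,C,C_0,\dots$ denote positive absolute constants. The signal, the regularizer, and the noise are fixed independently of $A$, and $\|\omega\|\le\delta$.

\begin{definition}[Sub-Gaussian and Gaussian matrices]
The matrix $A$ is $K$-sub-Gaussian if its rows $a_i$ are independent, centered, and isotropic, and $\EE\exp(\ip{a_i}{v}^2/K^2)\le2$ for all unit vectors $v$. It is Gaussian if its entries are i.i.d.\ $\mathcal N(0,1)$.
\end{definition}

\begin{definition}[Gaussian width and complexity]
For a bounded set $\cT\subseteq\RR^n$, let $w(\cT)=\EE\sup_{v\in\cT}\ip gv$, $\gamma(\cT)=\EE\sup_{v\in\cT}|\ip gv|$, and $\rad(\cT)=\sup_{v\in\cT}\|v\|$. If $0\in\cT$, then $\gamma(\cT)\le2w(\cT)$.
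\end{definition}

\begin{definition}[Regularizer]
A regularizer is any proper lower semicontinuous function $\cR:\RR^n\to\RR\cup\{+\infty\}$ that is bounded below by an affine function. For $\lambda>0$, $\prox_{\lambda\cR}(z)$ denotes any minimizer of $\frac12\|x-z\|^2+\lambda\cR(x)$.
\end{definition}

\begin{definition}[Degrees of freedom and effective dimension]
The degrees of freedom \cite{Stein,Efron} of the proximal map at $\xs$ and noise level $\sigma>0$ is
\[
\df(\lambda,\sigma)=\sigma^{-1}\,\EE\ip{g}{\prox_{\lambda\cR}(\xs+\sigma g)} .
\]
Adding the squared bias on the clean signal gives the effective dimension
\[
\D(\lambda,\sigma)=\df(\lambda,\sigma)+\sigma^{-2}\,\|\prox_{2\lambda\cR}(\xs)-\xs\|^2 .
\]
\end{definition}

The following pair of functions will be used repeatedly:
\begin{equation}\label{phi}
\phi(h)=\tfrac12\|h\|^2+\lambda\cR(\xs+h),\qquad \Psi(u)=\sup_h\{\ip uh-\phi(h)\}.
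\end{equation}
The function $\Psi$ is finite and convex. The supremum is attained at $h(u)=\prox_{\lambda\cR}(\xs+u)-\xs$, which is therefore a subgradient of $\Psi$ and is unique for almost every $u$. Hence $\Psi(u)-\Psi(0)\le\ip u{h(u)}\le\Psi(2u)-\Psi(u)$. Taking $u=\sigma g$ and using $\EE\Psi(\sigma g)\ge\Psi(0)$, we get
\begin{equation}\label{sandwich}
0\le\EE\Psi(\sigma g)-\Psi(0)\le\sigma^2\df(\lambda,\sigma)\le\EE\Psi(2\sigma g)-\Psi(0).
\end{equation}
These inequalities are unaffected if a constant is added to $\phi$.

Finally, put $W=I-A^TA/m$ and $h_t=x_t-\xs$. Then \eqref{update} reads
\begin{equation}\label{errrec}
h_{t+1}=\prox_{\lambda_t\cR}\big(\xs+Wh_t+A^T\omega/m\big)-\xs .
\end{equation}
We measure estimation and prediction errors together by
\[
\err(x)=\max\big\{\|x-\xs\|,\ \|A(x-\xs)\|/\sqrt m\big\}.
\]

\section{Time-Data Tradeoffs for Arbitrary Regularizers}\label{sec:general}
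The effective dimension only describes how the proximal map responds to Gaussian noise. The perturbation in \eqref{errrec} is not Gaussian, and $h_t$ depends on $A$. The next lemma bridges this gap: a small effective dimension confines the output to a fixed set of small complexity, for a large class of perturbations.

\begin{lemma}[Implicit constraint induced by degrees of freedom]\label{lem:implicit}
Let $d\ge\max\{1,\D(\lambda,\sigma)\}$ and $\Delta=\sigma\sqrt d$. There is a deterministic set $\cB\ni0$ with $\rad(\cB)\le\sqrt5$ and $\gamma(\cB)\le6\sqrt d$ such that, for every $u\in\RR^n$,
\[
\sup_{v\in\cB}|\ip uv|<\Delta/2\quad\Longrightarrow\quad\prox_{\lambda\cR}(\xs+u)-\xs\in\Delta\cB .
\]
\end{lemma}

Applying Lemma \ref{lem:implicit} in every iteration gives our first main result.

\begin{theorem}[Time-data tradeoffs for arbitrary regularizers]\label{thm:general}
Let $\cR$ be any regularizer and let $A$ be $K$-sub-Gaussian. Fix $x_0$, a positive number $\Delta_0\ge\|x_0-\xs\|$, and $d\ge1$, and define
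\begin{equation}\label{schedule}
\sigma_t=C_0\Big(\frac{K^2\Delta_t}{\sqrt m}+\frac{K\delta}{m}\Big),\qquad\Delta_{t+1}=\sigma_t\sqrt d .
\end{equation}
Suppose that $\D(\lambda_t,\sigma_t)\le d$ for $0\le t<T$ and that $\sqrt m>C_0K^2\sqrt d$. Then, with probability at least $1-2Te^{-d}$, the iterates \eqref{update} satisfy
\begin{equation}\label{bound}
\err(x_t)\le3\Big(\rho^t\Delta_0+\frac{\xi}{1-\rho}\,\frac\delta m\Big)
\end{equation}
for $1\le t\le T$, where $\rho=C_0K^2\sqrt{d/m}$ and $\xi=C_0K\sqrt d$.
\end{theorem}

The effective dimension is also necessary, for each individual regularizer and signal.

\begin{theorem}[Necessity of the effective dimension]\label{thm:necessity}
Let $\cR$ be any regularizer, let $A$ be Gaussian, and let $\delta=0$. Fix $\lambda,\Delta>0$, put $\sigma=\Delta/(384\sqrt m)$, and suppose that $\D(\lambda/8,\sigma)>Cm$. Then, with probability at least $1-e^{-m/2}$, one step of \eqref{update} with parameter $\lambda$ maps every point $x$ with
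\[
\err(x)\le\Delta\quad\text{and}\quad\|Ax-y\|/\sqrt m\ge\Delta/2
\]
to a point $x'$ with $\err(x')>\Delta$.
\end{theorem}

\begin{remark}[Sharpness]
Let $d^\star=\sup_{\sigma}\inf_\lambda\D(\lambda,\sigma)$ and let $A$ be Gaussian. If $m\ge C(d^\star+\log 2T)$, then from every initial distance some schedule converges linearly for $T$ steps. If $m<cd^\star$, then there is a distance $\Delta$ at which each choice of $\lambda$ increases $\err$ with high probability. This happens, for example, from any fixed point at distance $3\Delta/4$ from $\xs$. In this sense, the method contracts at all scales exactly when $m$ exceeds a constant multiple of $d^\star$.
\end{remark}

\begin{remark}[Examples]
For the $\ell_1$-norm, $\df$ is the expected support size of the output. Thus Lemma \ref{lem:implicit} is the general form of the support bound in \cite{LCL}. For the indicator of any closed set containing $\xs$, the bias vanishes and $\D=\df$. For a code length, i.e., a function with countable domain and $\sum_xe^{-\cR(x)}\le1$, take $\lambda=4\sigma^2$. Then $\EE e^{\Psi(2\sigma g)/\lambda}\le\sum_xe^{-\cR(x)}\le1$, so \eqref{sandwich} gives $\sigma^2\df\le\min\phi$. The squared bias is at most $4\min\phi$, and hence
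\[
\D(4\sigma^2,\sigma)\le\min_x\big\{20\,\cR(x)+3\|x-\xs\|^2/\sigma^2\big\}.
\]
The proof of Theorem \ref{thm:general} also allows $\cR$ to change with $t$. It therefore covers plug-and-play iterations with posterior-mean denoisers, which are proximal maps of nonconvex functions \cite{Gribonval}.
\end{remark}

\begin{remark}[The price of reusing the matrix]
For resampled schemes and for message passing, the relevant quantity is the risk of the denoiser \cite{OS,DJM,OH}. The risk cannot replace the degrees of freedom in Theorem \ref{thm:general}. Let $\delta=0$, $\cR(x)=\frac12\|x-\xs\|^2$, and $\lambda_t=\sqrt n-1$, so that $h_{t+1}=Wh_t/\sqrt n$. The risk is $\sigma^2$, while $\D=\sqrt n$. With a fresh Gaussian matrix in each step, $\EE\|h_{t+1}\|^2\le(2/m)\EE\|h_t\|^2$, so $m=3$ suffices. With a single matrix, $W$ has an eigenvalue of order $-n/m$, and the iteration diverges for $m\le c\sqrt n$.
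\end{remark}

\begin{remark}[Related works]
The strategy of an implicit constraint and the form of \eqref{schedule} come from \cite{LCL}. The proof of Lemma \ref{lem:implicit} is a localization argument in the spirit of \cite{Chatterjee,vdGW}. Earlier linear rates for proximal-gradient schemes need sparsity or a decomposable norm \cite{ANW,XZ,EF}, or special nonconvex sparsity penalties \cite{WLZ}. Projections onto nonconvex sets and codebooks are treated in \cite{ORS,BJMM}. Annealed plug-and-play schemes are studied as optimization methods in \cite{Hurault}. The degrees of freedom also appears in message passing, as the Onsager coefficient. For non-separable denoisers, that theory assumes Lipschitz maps, Gaussian matrices, and a bounded or slowly growing number of iterations \cite{BMN,Reeves}, or independent entries and special classes of denoisers \cite{LWF}. Theorem \ref{thm:general} allows discontinuous maps and dependent entries within a row, and its constants do not involve $n$.
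\end{remark}

The resulting procedure is summarized in Algorithm \ref{alg}.

\begin{algorithm}[ht]
\caption{Proximal-gradient homotopy method for an arbitrary regularizer}\label{alg}
\KwIn{$A$, $y$, $\cR$, $x_0$, $\Delta_0$, $K$, noise level $\delta$, dimension bound $d$, number of iterations $T$}
\For{$t=0,\dots,T-1$}{
compute $\sigma_t$ and $\Delta_{t+1}$ from \eqref{schedule}\;
take $\lambda_t$ with $\D(\lambda_t,\sigma_t)\le d$ (e.g., $4\sigma_t^2$ for a code length, or $2\tau\sigma_t$ as in Lemma \ref{lem:convex})\;
$x_{t+1}=\prox_{\lambda_t\cR}\big(x_t-\frac1mA^T(Ax_t-y)\big)$\;
}
\Return $x_T$
\end{algorithm}

\section{Time-Data Tradeoffs for Convex Regularizers}\label{sec:convex}
In this section, $\cR:\RR^n\to\RR$ is convex and $\xs$ is not a minimizer of $\cR$. The subdifferential $\partial=\partial\cR(\xs)$ is then compact and convex, and $0\notin\partial$. Let $\mathcal N=\bigcup_{s\ge0}s\partial$ and define
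\[
m_0=\EE\dist^2(g,\mathcal N),\qquad J(\tau)=\EE\dist^2(g,\tau\partial).
\]
The number $m_0$ is the statistical dimension of the descent cone, that is, the phase transition of \cite{ALMT}. It bounds the effective dimension at every noise level.

\begin{lemma}[Effective dimension of a convex regularizer]\label{lem:convex}
For all $\tau,\sigma>0$, we have $\D(2\tau\sigma,\sigma)\le18J(\tau)$. Moreover, some $\tau>0$ satisfies $\sqrt{J(\tau)}\le\sqrt{m_0}+2$.
\end{lemma}

A bound of the second type was proved in \cite{FM} under a decomposability assumption. We now obtain matching upper and lower bounds on the rate.

\begin{theorem}[Time-data tradeoffs for convex regularizers]\label{thm:convex}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\tau>0$, $d\ge\max\{1,18J(\tau)\}$, and $\lambda_t=2\tau\sigma_t$. Under the remaining assumptions of Theorem \ref{thm:general}, with probability at least $1-2e^{-d}$, the bound \eqref{bound} holds for all $t\ge1$ simultaneously. In particular, any $d\ge18(\sqrt{m_0}+2)^2$ is allowed for a suitable $\tau$.
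\item[(b)] Let $A$ be Gaussian, $\delta=0$, and $m_0\le m\le n/9$. With probability at least $1-Ce^{-cm_0}$, the following holds for every ratio
\[
0<\varrho\le\tfrac1{16}\sqrt{m_0/m}.
\]
If $\lambda_t=\lambda_0\varrho^t$ and $\lambda_0$ is small enough (depending on $A$ and $\varrho$), then $\xs$ has a neighborhood from which no trajectory of \eqref{update} converges to $\xs$.
\end{enumerate}
\end{theorem}

\begin{remark}[Linear convergence rate]
Part (a) answers the question left open in \cite{LCL}. Since $m_0\le Cs\log(en/s)$ for $s$-sparse vectors and $m_0\le Crp$ for $p\times p$ matrices of rank $r$ \cite{CRPW}, it contains the rates obtained there. It applies equally to total variation, analysis and sorted $\ell_1$-norms, and all atomic norms. Without noise, no tuning is required: once $m\ge CK^4(m_0+1)$, the schedule $\lambda_t=\lambda_02^{-t}$ works for any sufficiently large $\lambda_0$.
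\end{remark}

\begin{remark}[Sharpness]
Let $A$ be Gaussian and $\delta=0$. By (a), every ratio $\varrho\in[C\sqrt{(m_0+1)/m},1)$ and every $\lambda_0>0$ give, with high probability, convergence at rate $\varrho$ from any fixed point within distance $c\lambda_0\sqrt m/\tau$ of $\xs$. By (b), a ratio that is smaller by a constant factor destroys even local convergence. The critical ratio thus has order $\sqrt{m_0/m}$ for each convex regularizer and each signal.
\end{remark}

\section{Time-Data Tradeoffs for Arbitrary Algorithms}\label{sec:all}
One may still hope to gain from momentum, preconditioning, exact least-squares solves, or better measurements. We show that none of these helps in general. An \emph{$(m,T)$-algorithm} takes $m$ noiseless linear measurements of $\xs$, evaluates $\prox_{\lambda\cR}(z)$ at $T$ pairs $(\lambda,z)$, and outputs an estimate $\hat x$. It chooses the measurement vectors and the pairs adaptively and in any order. It may be randomized and has unlimited computational power, but it has no other access to $\cR$.

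\begin{theorem}[Time-data tradeoffs for arbitrary algorithms]\label{thm:all}
Let $k,m,T$ be integers with $C\le k\le m\le n/200$ and $T\le k/4$. For every $(m,T)$-algorithm, there are a norm $\cR$ and a unit vector $\xs$ with $m_0\le J(1)\le k+2$ such that, with probability at least $0.9$,
\[
\|\hat x-\xs\|\ge\frac12\Big(\frac1{29}\sqrt{\frac km}\Big)^{T}.
\]
\end{theorem}

\begin{remark}[Optimality of the homotopy method]
Consider all norms and unit signals with $J(1)\le k+2$. On this class, Theorem \ref{thm:convex}(a) gives error at most $3(C\sqrt{k/m})^T$ with nonadaptive Gaussian measurements. Hence, for $Ck\le m\le n/200$ and $e^{-k}\le\varepsilon\le1/4$, the minimax number of proximal evaluations for accuracy $\varepsilon$ is $\Theta(\lceil\log(1/\varepsilon)/\log(m/k)\rceil)$, and \eqref{update} attains it.
\end{remark}

\begin{remark}[Related works]
The lower bounds in \cite{CMW,BHSW,DEM} restrict access to the matrix. In Theorem \ref{thm:all}, the algorithm knows and even designs the matrix, and only access to the regularizer is counted. As in \cite{BHSW}, the proof uses the rotation invariance of what has not yet been revealed.
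\end{remark}

\section{Conclusion}
We have shown that the degrees of freedom of the proximal map, together with its bias, governs the proximal-gradient homotopy method for every regularizer, with no resampling. For convex regularizers, the rate $\sqrt{m_0/m}$ is optimal for the method on every instance, and for all proximal algorithms in the worst case. All statements hold up to absolute constants. Theorem \ref{thm:necessity} concerns a single step, and Theorem \ref{thm:convex}(b) concerns local convergence under geometric schedules. Exact constants and an instance-wise converse for arbitrary schedules are not addressed here.

\appendices

\section{Proofs of Lemma \ref{lem:implicit} and Theorem \ref{thm:general}}

\begin{proof}[Proof of Lemma \ref{lem:implicit}]
Add a constant to the function $\phi$ in \eqref{phi} so that $\min\phi=0$, and let $h^0$ be a minimizer. Then $\Psi(0)=0$. Define
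\begin{equation}\label{setB}
\cB=\{\theta h/\Delta:\ 0\le\theta\le1,\ \phi(h)<\infty,\ \theta\phi(h)\le\Delta^2\}.
\end{equation}

We first bound the radius. The vector $b=\prox_{2\lambda\cR}(\xs)-\xs$ minimizes $\phi(h)-\|h\|^2/4$, and $\|b\|\le\Delta$. Since $\phi(b)\ge0$, every $h$ satisfies
\[
\|h\|^2\le4\phi(h)+\Delta^2 .
\]
This gives $\rad(\cB)\le\sqrt5$ and $\|h^0\|\le\Delta$.

We next bound the complexity. For $v=\theta h/\Delta\in\cB$,
\[
\sigma\Delta\ip gv\le\theta\Psi(\sigma g)+\theta\phi(h)\le\max\{\Psi(\sigma g),0\}+\Delta^2 .
\]
Because $\Psi(\sigma g)\ge\sigma\ip g{h^0}$, the maximum is at most $\Psi(\sigma g)+\sigma|\ip g{h^0}|$. By \eqref{sandwich}, its expectation is at most $\Delta^2+\sigma\Delta$. Therefore $w(\cB)\le2\sqrt d+1$ and $\gamma(\cB)\le6\sqrt d$.

Finally, let $u$ satisfy the hypothesis and let $h=\prox_{\lambda\cR}(\xs+u)-\xs$. Comparing $h$ with $h^0$ gives $\phi(h)\le\ip u{h-h^0}$. Suppose that $\phi(h)>\Delta^2$, and put $\theta=\Delta^2/\phi(h)$. Both $\theta h$ and $\theta h^0$ lie in $\Delta\cB$, so
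\[
\Delta^2=\theta\phi(h)\le\ip u{\theta h}-\ip u{\theta h^0}<\Delta^2 ,
\]
a contradiction. Hence $\phi(h)\le\Delta^2$ and $h\in\Delta\cB$.
\end{proof}

We need two known deviation inequalities.

\begin{fact}[{\cite[Theorem 3]{LMPV}, \cite[Lemma 4]{CL}}]\label{fact:dev}
Let $A$ be $K$-sub-Gaussian, $\cT$ bounded, $\omega$ fixed, and $\eta\ge0$. Each of the following holds with probability at least $1-e^{-\eta^2}$:
\begin{align*}
\sup_{v\in\cT}\big|\|Av\|-\sqrt m\|v\|\big|&\le CK^2\big(\gamma(\cT)+\eta\rad(\cT)\big),\\
\sup_{v\in\cT}\ip{Av}{\omega}&\le CK\|\omega\|\big(\gamma(\cT)+\eta\rad(\cT)\big).
\end{align*}
\end{fact}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Let $\cB_0=\{0,h_0/\Delta_0\}$, and let $\cB_{t+1}$ be the set given by Lemma \ref{lem:implicit} for $(\lambda_t,\sigma_t,d)$. None of these sets depends on $A$.

\textbf{Step 1: Control the matrix on the constraint sets.} The set $\cT_t=(\cB_t+\cB_{t+1})\cup(\cB_t-\cB_{t+1})$ contains $\pm\cB_{t+1}$. It has radius at most $2\sqrt5$ and complexity at most $12\sqrt d$. Apply Fact \ref{fact:dev} to $\cT_t$ with $\eta=\sqrt d$. With probability at least $1-2Te^{-d}$, for all $t<T$ and $z\in\cT_t$,
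\begin{equation}\label{event}
\Big|\frac{\|Az\|}{\sqrt m}-\|z\|\Big|\le\epsilon:=C_1K^2\sqrt{d/m},\qquad\ip{Az}\omega\le C_2K\delta\sqrt d .
\end{equation}
Choose $C_0>\max\{10C_1,2C_2\}$, so that $\epsilon<1/10$. Then $|\ip z{Wz}|\le\epsilon(4\sqrt5+\epsilon)\le10\epsilon$ on $\cT_t$. By polarization, $|\ip v{Wv'}|\le5\epsilon$ for all $v\in\cB_{t+1}$ and $v'\in\cB_t$.

\textbf{Step 2: Propagate the constraint.} We claim that $h_t\in\Delta_t\cB_t$ for $t\le T$. This is true for $t=0$. If it holds for some $t<T$, then $u=Wh_t+A^T\omega/m$ satisfies
\[
\sup_{v\in\cB_{t+1}}|\ip uv|\le5\epsilon\Delta_t+\frac{C_2K\delta\sqrt d}{m}<\frac{\sigma_t\sqrt d}2=\frac{\Delta_{t+1}}2 .
\]
Lemma \ref{lem:implicit} and \eqref{errrec} give the claim for $t+1$. By \eqref{event}, $\err(x_t)\le(\sqrt5+\epsilon)\Delta_t\le3\Delta_t$. Since $\Delta_{t+1}=\rho\Delta_t+\xi\delta/m$ and $\rho<1$, the bound \eqref{bound} follows.
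\end{proof}

\section{Proof of Theorem \ref{thm:necessity}}
We use the following consequence of Gordon's min-max inequality \cite{Gordon} and Gaussian concentration.

\begin{fact}\label{fact:gordon}
If $A$ is Gaussian and $\cT$ is bounded, then with probability at least $1-e^{-m/2}$,
\[
\min_{\|q\|=1}\sup_{s\in\cT}\ip q{As}\ge w(\cT)-2\sqrt m\rad(\cT).
\]
\end{fact}

\begin{proof}[Proof of Theorem \ref{thm:necessity}]
Call a step $x\mapsto x'$ \emph{successful} if $x$ is as in the theorem and $\err(x')\le\Delta$. If $\cR=+\infty$ on the closed ball of radius $\Delta$ around $\xs$, no step is successful. Otherwise, let $\xs+v_*$ minimize $\cR$ on this ball, and define
\[
\psi(v)=\lambda\cR(\xs+v)-\lambda\cR(\xs+v_*),\qquad\chi(v)=2\|v\|^2+\psi(v)+7\Delta^2 .
\]
For a successful step, put $h=x-\xs$, $h'=x'-\xs$, and $u=Wh$. Then $\psi(h')\ge0$ and $\ip u{h'}=\ip h{h'}-\ip{Ah}{Ah'}/m\le2\Delta^2$. Since $h'$ maximizes $\ip uv-\frac12\|v\|^2-\psi(v)$,
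\begin{equation}\label{opt}
\ip uv\le\tfrac12\|v\|^2+\psi(v)+2\Delta^2\le\chi(v)\qquad\text{for all }v .
\end{equation}
Let $\cT=\{\theta v:0\le\theta\le1,\ \chi(v)<\infty,\ \theta\chi(v)\le\Delta^2\}$. We distinguish three cases, which do not depend on $A$.

\textbf{Case 1: $\chi(v_0)<\|v_0\|^2$ for some $v_0$.} With probability at least $1-e^{-m/2}$, we have $\|Av_0\|\le2\sqrt m\|v_0\|$. A successful step then has
\[
\ip u{v_0}\ge-3\Delta\|v_0\|\ge-\tfrac12\|v_0\|^2-\tfrac92\Delta^2 .
\]
The first inequality in \eqref{opt} gives $\chi(v_0)\ge\|v_0\|^2$, a contradiction.

\textbf{Case 2: $\chi(v)\ge\|v\|^2$ for all $v$, and $w(\cT)>6\sqrt m\Delta$.} Here $\rad(\cT)\le\Delta$. On the event of Fact \ref{fact:gordon}, the choice $q=-Ah/\|Ah\|$ shows that a successful step has
\[
\sup_{s\in\cT}\ip us>\frac{\|Ah\|}m\cdot4\sqrt m\Delta-\Delta^2\ge\Delta^2 .
\]
But \eqref{opt} gives $\ip us\le\Delta^2$ on $\cT$, again a contradiction.

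\textbf{Case 3: $\chi(v)\ge\|v\|^2$ for all $v$, and $w(\cT)\le6\sqrt m\Delta$.} We show that the hypothesis of the theorem excludes this case. Since $0\in\cT$, Markov's inequality shows that
\[
\mathcal G=\Big\{z:\sup_{s\in\cT}\ip zs\le12\sqrt m\Delta\Big\}
\]
has Gaussian measure at least $1/2$. Gaussian isoperimetry then gives $\EE\dist^2(g,\mathcal G)\le1$. Note that $16\sigma=\Delta/(24\sqrt m)$. For $z\in\mathcal G$, the choice $\theta=\Delta^2/(\Delta^2+\chi(v))$ gives $16\sigma\ip zv\le\frac12(\Delta^2+\chi(v))$. Taking $z$ closest to $g$ and using $\|v\|^2\le\chi(v)$, we obtain
\[
16\sigma\ip gv\le\chi(v)+\tfrac12\Delta^2+\tfrac12(16\sigma)^2\dist^2(g,\mathcal G).
\]
Hence $\EE\sup_v\{16\sigma\ip gv-\chi(v)\}\le\Delta^2$.

Up to an additive constant, the function $\phi$ of \eqref{phi} for the parameter $\lambda/8$ is $(\chi(v)+2\|v\|^2)/8$. With this normalization, $\EE\Psi(2\sigma g)\le\Delta^2/8$ and $\Psi(0)\ge-\phi(v_*)\ge-11\Delta^2/8$. By \eqref{sandwich}, $\sigma^2\df(\lambda/8,\sigma)\le\frac32\Delta^2$. The bias vector $b=\prox_{(\lambda/4)\cR}(\xs)-\xs$ minimizes $\chi$, so $\|b\|^2\le\chi(b)\le\chi(v_*)\le9\Delta^2$. Thus $\D(\lambda/8,\sigma)\le11\cdot384^2m$, which contradicts the hypothesis for $C=11\cdot384^2$.
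\end{proof}

\section{Proofs of Lemma \ref{lem:convex} and Theorem \ref{thm:convex}}
Let $e$ be the element of $\partial$ of least norm, and put
\[
f(h)=\cR(\xs+h)-\cR(\xs),\qquad p(h)=\max_{z\in\partial}\ip zh .
\]
Then $f(h)\ge p(h)\ge-\|e\|\|h\|$, and $f(sh)/s$ decreases to $p(h)$ as $s\downarrow0$, locally uniformly in $h$.

\begin{proof}[Proof of Lemma \ref{lem:convex}]
Let $\lambda=2\tau\sigma$ and normalize $\phi(h)=\frac12\|h\|^2+\lambda f(h)$. Since $f\ge p$ and $f(0)=0$, we have $0\le\Psi(u)\le\frac12\dist^2(u,\lambda\partial)$. So \eqref{sandwich} gives $\df(\lambda,\sigma)\le2J(\tau)$. Next, $\xs=\prox_{2\lambda\cR}(\xs+2\lambda e)$ and the proximal map is nonexpansive, so the bias is at most $4\sigma\tau\|e\|$. By Jensen's inequality, $\tau\|e\|=\dist(0,\tau\partial)\le\sqrt{J(\tau)}$. This proves the first claim.

For the second claim, define
\[
X_-=\min_{0\le s\le\tau}\dist(g,s\partial),\qquad X_+=\min_{s\ge\tau}\dist(g,s\partial).
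\]
The mean $\EE(X_+-X_-)$ is continuous in $\tau$, negative at $\tau=0$, and positive for large $\tau$. Choose $\tau>0$ at which it vanishes. Since $X_+-X_-$ is a $2$-Lipschitz function of $g$, the Gaussian Poincar\'e inequality gives $\EE(X_+-X_-)^2\le4$. The map $s\mapsto\dist(g,s\partial)$ is convex on $[0,\infty)$, so
\[
\dist(g,\tau\partial)\le\max\{X_-,X_+\}=\dist(g,\mathcal N)+|X_+-X_-| .
\]
Taking $L_2$-norms completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}(a)]
By Lemma \ref{lem:convex}, $\D(\lambda_t,\sigma_t)\le d$ for all $t$. With the normalization $\min\phi=0$ used in \eqref{setB}, we have $\phi(h)\ge\phi(h)-\phi(0)\ge2\tau\sigma_tp(h)$. Hence every $\cB_{t+1}$ is contained in the single set
\[
\cB^\star=\{v:\|v\|\le\sqrt5,\ 2\tau p(v)\le\sqrt d\}.
\]
From $\ip gv\le\|v\|\dist(g,\tau\partial)+\tau p(v)$, we get $w(\cB^\star)\le\sqrt{5J(\tau)}+\sqrt d/2$. Thus $\gamma(\cB^\star\cup\cB_0)\le6\sqrt d$. Step 1 of the proof of Theorem \ref{thm:general} can therefore be carried out once, with $\cB^\star\cup\cB_0$ in place of both $\cB_t$ and $\cB_{t+1}$. Step 2 then applies to all $t$.
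\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}(b)]
Rescale $\cR$ so that $\|e\|=1$. We may assume $m_0\ge400$, as the claim is otherwise vacuous for a suitable $C$.

\textbf{Step 1: Establish two properties of the matrix.} With probability at least $1-Ce^{-cm_0}$,
\begin{equation}\label{twoprops}
\|Wh\|\ge\|h\|\ \text{ for all }h,\qquad\dist(-We,\mathcal N)\ge\tfrac12\sqrt{m_0/m}.
\end{equation}
Indeed, with probability at least $1-e^{-m/8}$, all $m$ singular values of $A$ are at least $\sqrt n-\frac32\sqrt m\ge\sqrt{2m}$ \cite{Vershynin}. Every eigenvalue of $W$ then equals $1$ or is at most $-1$. For the second property, write
\[
-We=\Big(\frac{\|Ae\|^2}m-1\Big)e+\frac{\|Ae\|}m\big(g-\ip gee\big),
\]
with $g$ independent of $Ae$. Put $\eta=\sqrt{m_0}/20$. By Gaussian concentration, with probability at least $1-Ce^{-c\eta^2}$ we have $|\|Ae\|-\sqrt m|\le\eta$, $|\ip ge|\le\eta$, and $\dist(g,\mathcal N)\ge\sqrt{m_0}-1-\eta$. The distance in \eqref{twoprops} is then at least $(0.95\cdot0.85-0.15)\sqrt{m_0/m}$.

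\textbf{Step 2: Derive a necessary condition for convergence.} Suppose that $h_t\to0$. The subgradients of $\cR$ along the trajectory are then bounded in norm by some $M$. The optimality condition of the proximal map and \eqref{twoprops} give $\|h_t\|\le\|Wh_t\|\le\|h_{t+1}\|+M\lambda_t$. Summing yields $\|h_t\|\le2M\lambda_0\varrho^t$.

Put $r=2\varrho<1$, $V=W/r$, $s_t=\lambda_0r^{t-1}$, and
\[
u_t=h_t/s_t,\qquad p_t(u)=2^{1-t}f(s_tu)/s_t .
\]
Then $\|u_t\|=O(2^{-t})$, and $u_{t+1}$ minimizes $\frac12\|u\|^2+p_{t+1}(u)-\ip u{Vu_t}$. Since $s_t$ decreases, $p_{t+2}\le p_t/4$. Together with $p_t(u)\ge-2^{1-t}\|u\|$, this gives $p_{t+2}(u)-p_t(u)\le2^{1-t}\|u\|$.

We use a time-varying version of the energy of a symmetric network with parallel updates \cite{MW}:
\[
H_t=\tfrac12\|u_t\|^2+\tfrac12\|u_{t-1}\|^2+p_t(u_t)+p_{t+1}(u_{t-1})-\ip{u_t}{Vu_{t-1}},\qquad t\ge1 .
\]
Let $q_t=\|u_{t+1}-u_{t-1}\|$. Compare the minimizer $u_{t+1}$ with $u_{t-1}$. Strong convexity and the symmetry of $V$ give
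\[
H_{t+1}\le H_t-\tfrac12q_t^2+p_{t+2}(u_t)-p_t(u_t)\le H_t-\tfrac12q_t^2+2^{1-t}\|u_t\| .
\]
Since $u_t\to0$, we have $\liminf H_t\ge0$. Also $\|u_t\|\le\|u_0\|+\|u_1\|+\sum_{1\le j<t}q_j$. Summing over $t\ge1$, we obtain
\[
\tfrac12\sum_{t\ge1}q_t^2\le H_1+2\|u_0\|+2\|u_1\|+\sum_{j\ge1}2^{1-j}q_j .
\]
The last sum is at most $\frac14\sum_jq_j^2+\frac43$. Convergence therefore requires
\begin{equation}\label{necessary}
\tfrac14\|u_2-u_0\|^2\le H_1+2\|u_0\|+2\|u_1\|+\tfrac43 .
\end{equation}

\textbf{Step 3: Show that the condition fails.} First let $h_0=0$. Then $u_0=0$, $H_1\le0$, and $\|u_1\|\le1$, so the right side of \eqref{necessary} is at most $10/3$. As $\lambda_0\to0$, we have $p_1\to p$ and $p_2\to p/2$ locally uniformly, so the corresponding proximal maps converge. By Moreau's identity, $\prox_{sp}(v)$ is $v$ minus its projection onto $s\partial$. Hence $u_1\to-e$ and
\[
\|u_2\|\to\dist(-Ve,\tfrac12\partial)\ge\frac{\dist(-We,\mathcal N)}{2\varrho}\ge4 .
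\]
Thus \eqref{necessary} is violated for all small $\lambda_0$. For such a $\lambda_0$, both sides are continuous in $h_0$, so it remains violated for all $x_0$ near $\xs$.
\end{proof}

\section{Proof of Theorem \ref{thm:all}}
We use a standard concentration bound \cite[Lemma 5.3.2]{Vershynin}. The squared length of the projection of a uniform unit vector in $\RR^N$ onto a $j$-dimensional subspace lies in $[j/(2N),2j/N]$ with probability at least $1-2e^{-cj}$. We write $P_L$ for the orthogonal projection onto a subspace $L$.

\begin{proof}[Proof of Theorem \ref{thm:all}]
\textbf{Step 1: Construct a random instance.} Let $E$ be a uniformly random $k$-dimensional subspace, let $\xs$ be uniform on its unit sphere, and let
\[
\cR(x)=\|P_Ex\|+\sqrt n\,\|x-P_Ex\| .
\]
Then $\partial=\xs+\{z\in E^\perp:\|z\|\le\sqrt n\}$, so
\[
J(1)=k+1+\EE(\|P_{E^\perp}g\|-\sqrt n)_+^2\le k+2 .
\]
By averaging, it suffices to prove the error bound for this random instance and a deterministic algorithm. For every $\lambda$, $\prox_{\lambda\cR}(z)$ is determined by $z$ and $P_Ez$. We may therefore answer a query $z$ with $P_Ez$. We treat the output $\hat x$ as one more measurement vector.

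At any time, let $S$ be the span of the completed queries and their answers. Let $L\supseteq S$ be the span of all measurement vectors, queries, and answers so far. We have $\dim L\le2m$ and $\dim(E\cap S)\le T$. The subspace $S$ is invariant under $P_E$, and the algorithm knows $P_E$ on $S$. We may thus assume that each new query is a unit vector in $S^\perp$. Two symmetries hold throughout.
\begin{itemize}
\item[(i)] Given the transcript, the law of $(\xs,E)$ is invariant under the orthogonal maps that fix $L$ pointwise.
\item[(ii)] Given the transcript and $\xs$, the law of $E$ is invariant under the orthogonal maps that fix $S$ and $\xs$ pointwise.
\end{itemize}
Both follow by induction. If the law of $Z$ is invariant under a compact group and $Y$ is an equivariant function of $Z$, then the law of $Z$ given $Y$ is invariant under the stabilizer of $Y$. We apply this to the subgroup that also fixes the newly chosen vector, with $Y$ the reply. In (ii), measurements reveal nothing and can be skipped.

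Define
\[
h=\xs-P_S\xs\in E,\qquad\kappa=\frac{\|P_Lh\|^2}{\|h\|^2},\qquad\bar\kappa=\max\Big\{\kappa,\frac{16m}n\Big\}.
\]
Initially $\|h\|=1$ and $\kappa=0$. We will show that $\kappa$ stays of order $m/n$, which limits how fast $\|h\|$ can decrease. We stop the process if $\kappa$ exceeds $1/2$ or if \eqref{good} below fails.

\textbf{Step 2: Bound the effect of choosing a vector.} When a measurement vector or a query is added to $L$, the vector $h$ does not change. The subspace $L$ gains at most one unit vector $\nu\perp L$, which is determined by the transcript. Since $P_{L^\perp}h=P_{L^\perp}\xs$, the number $\kappa$ increases by at most
\[
X=\ip\nu{\xs}^2/\|P_{L^\perp}\xs\|^2 .
\]
By (i), the conditional mean of $X$ is $1/\dim L^\perp\le2/n$.

\textbf{Step 3: Bound the effect of an answer.} Let $z$ be the current query, already added to $L$. Put $\beta=\ip zh/\|h\|$, so that $\beta^2\le\kappa$, and condition on the transcript and $\xs$. By (ii), $E'=E\cap(S+\RR\xs)^\perp$ is a uniformly random subspace of $(S+\RR\xs)^\perp$. Its dimension is at least $k-T-1\ge k/2$. We can write
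\[
P_Ez=\beta\frac h{\|h\|}+P_{E'}z,\qquad\|P_{E'}z\|^2=(1-\beta^2)\alpha ,
\]
where $\alpha$ is the squared length of the projection of a fixed unit vector onto $E'$. Let $\zeta$ be the unit vector along the component of $P_Ez$ in $N=(S+\RR\xs+\RR z)^\perp$. By (ii), $\zeta$ is uniform on the sphere of $N$, and $\dim N\ge n/2$. Moreover, $\|P_L\zeta\|$ is at most the length of the projection of $\zeta$ onto $P_NL$, a subspace of dimension at most $2m$. Hence, with probability at least $1-4e^{-ck}$,
\begin{equation}\label{good}
\alpha\ge\frac k{4n},\qquad\|P_L\zeta\|^2\le\frac{8m}n .
\end{equation}

Mark quantities after the answer by a subscript $+$. The subspace $S_+$ is the orthogonal sum of $S$, $\RR P_Ez$, and $\RR(z-P_Ez)$. The vector $h$ is orthogonal to the first and third summands, so
\begin{equation}\label{shrink}
\frac{\|h_+\|^2}{\|h\|^2}=1-\frac{\beta^2}{\|P_Ez\|^2}=\frac{(1-\beta^2)\alpha}{\beta^2+(1-\beta^2)\alpha}.
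\end{equation}

To bound $\kappa_+$, let $v$ be the unit vector along $h-\ip hzz$, and let $\Pi$ be the plane with orthonormal basis $v,\zeta$. The answer $P_Ez$ lies in $\RR z\oplus\Pi$. Thus there is a vector $a\in\Pi$ with $S_+=S\oplus\RR z\oplus\RR a$ and $L_+=L+\RR a$. The vector $h_+$ lies in $\Pi$ and is orthogonal to $a$. Let $\Lambda$ be the maximum of $\|P_Lx\|^2$ over unit vectors $x\in\Pi$. Then
\[
\dist^2(h_+,L_+)=\min_{s\in\RR}\|P_{L^\perp}(h_++sa)\|^2\ge(1-\Lambda)\|h_+\|^2 ,
\]
that is, $\kappa_+\le\Lambda$.

The number $\Lambda$ is the largest eigenvalue of the Gram matrix $G$ of $P_Lv$ and $P_L\zeta$. Since $z\in L$, on the event \eqref{good} we have
\[
G_{11}=\frac{\kappa-\beta^2}{1-\beta^2}\le\bar\kappa,\qquad G_{22}\le\frac{\bar\kappa}2,\qquad G_{12}^2=G_{11}X' .
\]
Here $X'$ is the squared inner product of $\zeta$ with the unit vector along $P_Lv$, and $X'=0$ if $P_Lv=0$. Its conditional mean is at most $2/n$. The matrix $(\bar\kappa+2X')I-G$ has nonnegative diagonal entries, and its determinant is at least $2X'\cdot\bar\kappa/2-\bar\kappa X'=0$. It is therefore positive semidefinite, and
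\[
\bar\kappa_+\le\bar\kappa+2X' .
\]

\textbf{Step 4: Combine the bounds.} Step 2 occurs at most $m+1+T$ times and Step 3 at most $T$ times. The sum of all the increments $X$ and $2X'$ thus has mean at most $(2m+2+6T)/n\le4m/n$. By Markov's inequality, it is at most $84m/n$ with probability at least $20/21$. For $k\ge C$, with probability at least $0.9$, this event holds and \eqref{good} holds for every answer.

In that case, $\kappa\le100m/n\le1/2$ throughout, so the process is never stopped. Each ratio \eqref{shrink} is at least
\[
\frac{k/8}{100m+k/8}\ge\frac k{801m}.
\]
At the end $\hat x\in L$, and therefore
\[
\|\hat x-\xs\|^2\ge\|P_{L^\perp}\xs\|^2=(1-\kappa)\|h\|^2\ge\frac12\Big(\frac k{801m}\Big)^T .
\]
Since $801<29^2$, the proof is complete.
\end{proof}

\begin{thebibliography}{99}
\bibitem{CRPW} V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky, ``The convex geometry of linear inverse problems,'' \emph{Found. Comput. Math.}, vol. 12, 2012.
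\bibitem{ALMT} D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, ``Living on the edge: Phase transitions in convex programs with random data,'' \emph{Inf. Inference}, vol. 3, 2014.
\bibitem{ORS} S. Oymak, B. Recht, and M. Soltanolkotabi, ``Sharp time--data tradeoffs for linear inverse problems,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
\bibitem{OS} S. Oymak and M. Soltanolkotabi, ``Fast and reliable parameter estimation from nonlinear observations,'' \emph{SIAM J. Optim.}, vol. 27, 2017.
\bibitem{LCL} X. Lv, W. Cui, and Y. Liu, ``Time-data tradeoffs in structured signals recovery via the proximal-gradient homotopy method,'' arXiv:2104.02861, 2021.
\bibitem{Stein} C. M. Stein, ``Estimation of the mean of a multivariate normal distribution,'' \emph{Ann. Statist.}, vol. 9, 1981.
\bibitem{Efron} B. Efron, ``The estimation of prediction error: Covariance penalties and cross-validation,'' \emph{J. Amer. Statist. Assoc.}, vol. 99, 2004.
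\bibitem{Gribonval} R. Gribonval, ``Should penalized least squares regression be interpreted as maximum a posteriori estimation?'' \emph{IEEE Trans. Signal Process.}, vol. 59, 2011.
\bibitem{DJM} D. L. Donoho, I. Johnstone, and A. Montanari, ``Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{OH} S. Oymak and B. Hassibi, ``Sharp MSE bounds for proximal denoising,'' \emph{Found. Comput. Math.}, vol. 16, 2016.
\bibitem{Chatterjee} S. Chatterjee, ``A new perspective on least squares under convex constraint,'' \emph{Ann. Statist.}, vol. 42, 2014.
\bibitem{vdGW} S. van de Geer and M. J. Wainwright, ``On concentration for (regularized) empirical risk minimization,'' \emph{Sankhya A}, vol. 79, 2017.
\bibitem{ANW} A. Agarwal, S. Negahban, and M. J. Wainwright, ``Fast global convergence of gradient methods for high-dimensional statistical recovery,'' \emph{Ann. Statist.}, vol. 40, 2012.
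\bibitem{XZ} L. Xiao and T. Zhang, ``A proximal-gradient homotopy method for the sparse least-squares problem,'' \emph{SIAM J. Optim.}, vol. 23, 2013.
\bibitem{EF} R. Eghbali and M. Fazel, ``Decomposable norm minimization with proximal-gradient homotopy algorithm,'' \emph{Comput. Optim. Appl.}, vol. 66, 2017.
\bibitem{WLZ} Z. Wang, H. Liu, and T. Zhang, ``Optimal computational and statistical rates of convergence for sparse nonconvex learning problems,'' \emph{Ann. Statist.}, vol. 42, 2014.
\bibitem{BJMM} S. Beygi, S. Jalali, A. Maleki, and U. Mitra, ``An efficient algorithm for compression-based compressed sensing,'' \emph{Inf. Inference}, vol. 8, 2019.
\bibitem{Hurault} S. Hurault, ``Convergent plug-and-play image restoration with annealed noise levels,'' arXiv:2609.32393, 2026.
\bibitem{BMN} R. Berthier, A. Montanari, and P.-M. Nguyen, ``State evolution for approximate message passing with non-separable functions,'' \emph{Inf. Inference}, vol. 9, 2020.
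\bibitem{Reeves} G. Reeves, ``Dimension-free bounds for generalized first-order methods via Gaussian coupling,'' arXiv:2508.10782, 2025.
\bibitem{LWF} M. Lovig, T. Wang, and Z. Fan, ``On universality of non-separable approximate message passing algorithms,'' arXiv:2506.23010, 2025.
\bibitem{FM} R. Foygel and L. Mackey, ``Corrupted sensing: Novel guarantees for separating structured signals,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{CMW} M. Celentano, A. Montanari, and Y. Wu, ``The estimation error of general first order methods,'' in \emph{Proc. COLT}, 2020.
\bibitem{BHSW} M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, ``The gradient complexity of linear regression,'' in \emph{Proc. COLT}, 2020.
\bibitem{DEM} M. Derezi\'nski, E. N. Epperly, and R. A. Meyer, ``The matrix-vector complexity of $Ax=b$,'' arXiv:2602.04842, 2026.
\bibitem{LMPV} C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin, ``A simple tool for bounding the deviation of random matrices on geometric sets,'' in \emph{Geometric Aspects of Functional Analysis}. Springer, 2017.
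\bibitem{CL} J. Chen and Y. Liu, ``Stable recovery of structured signals from corrupted sub-Gaussian measurements,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.
\bibitem{Gordon} Y. Gordon, ``Some inequalities for Gaussian processes and applications,'' \emph{Israel J. Math.}, vol. 50, 1985.
\bibitem{Vershynin} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
\bibitem{MW} C. M. Marcus and R. M. Westervelt, ``Dynamics of iterated-map neural networks,'' \emph{Phys. Rev. A}, vol. 40, 1989.
\end{thebibliography}

\end{document}
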